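# The Exact Sample Threshold for Private Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Dick, Gillenwater, and Joseph studied pure differentially private selection of $k$ informative Gaussian features out of $d$, with redundant features and no data bounds. Their sample bound has privacy term $k\ln(d)/(\varepsilon\tau)$, where $\tau$ is the smallest Kendall correlation between an informative feature and the label. Later work found the optimal rate, up to constants, in a narrower model. We determine the sample complexity of the original problem including its leading constant, for every $\varepsilon$, when $k\tau^2\to0$ and $k\le d^{1-\Omega(1)}$. Above an explicit threshold, a mechanism that needs no data bounds, sparsity, or signal strength succeeds with probability tending to one. Below it, every private mechanism fails with probability tending to one. Under strong privacy the threshold is $(1+o(1))\sqrt{k}\ln(d/k)/(\varepsilon\tau)$. The result is information-theoretic: we do not bound the mechanism's running time.

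## 1 Introduction

Private linear regression becomes easier once most features have been discarded, but the selection step must itself be private. Ideally, it should also ask its user nothing about the scale of the data. Dick, Gillenwater, and Joseph [DGJ23] designed the $\varepsilon$-differentially private algorithm $\mathsf{DPKendall}$ for this purpose. Their utility theorem considers $k$ independent Gaussian features that generate the label, each possibly with many copies. It states that

$$n=\Omega\left(\frac{k\ln(dk/\eta)}{\varepsilon\tau}\right)$$

samples suffice to select one copy of each with probability $1-O(\eta)$.

This paper asks exactly how many samples the problem requires. The standard tools do not settle the question. The exponential mechanism spends half of its budget on normalization, and packing arguments compare answers only two at a time. The true threshold depends on how many different answers can be close to a single database.

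### 1.1 Our Contributions

Let $\rho=\sin(\pi\tau/2)$ be the Pearson correlation corresponding to $\tau$, and let $\mathcal P(k,\rho)$ denote the model of [DGJ23] (Definition 2.2). Let $T=GG'$ be a product of independent standard Gaussians. Using the Huber function $H_\varepsilon$, define

$$H_\varepsilon(t)=\begin{cases}t^2/2&|t|\le\varepsilon\\ \varepsilon|t|-\varepsilon^2/2&|t|>\varepsilon,\end{cases}\qquad J(R)=\mathbb E\,H_\varepsilon(RT).$$

Our threshold is

$$n^*(k,\rho)=\max\left\{\frac{2\big(\sqrt{\ln d}+\sqrt{\ln k}\big)^2}{\rho^2},\ \frac{k\ln(d/k)}{J(\rho\sqrt k)}\right\}.\tag{1}$$

**Theorem 1.1.** *For every $\gamma\in(0,1/2]$ there is $c>0$ such that the following holds for all $d\ge1/c$, $\varepsilon>0$, $k\le d^{1-\gamma}$, and $k\rho^2\le c$.*

1. *The mechanism $\mathsf{DPTypical}(D,\varepsilon,\gamma)$ is $\varepsilon$-DP. Given $n\ge(1+\gamma)n^*(k,\rho)$ samples from any $P\in\mathcal P(k,\rho)$, with probability at least $1-d^{-c}$ it returns exactly one copy of each informative feature and nothing else.*
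2. *If $n\le(1-\gamma)n^*(k,\rho)$, every $\varepsilon$-DP mechanism, even one that knows $n$, $k$, and $\rho$, succeeds with probability at most $\gamma$ on some $P\in\mathcal P(k,\rho)$.*

The theorem has three consequences.

1. **Strong privacy.** If $\varepsilon=o(\tau\sqrt k)$ and $k\tau^2\to0$, then by Lemma 2.4
$$n^*=(1+o(1))\,\frac{\sqrt k\,\ln(d/k)}{\varepsilon\tau}.$$
The factor $k$ of [DGJ23] becomes $\sqrt k$, and the optimal constant is 1.

2. **When privacy is free.** The first term of (1) is necessary even without privacy (Lemma 4.1). For $k=d^\vartheta$ and $\varepsilon=a\rho\sqrt k$, privacy therefore has no first-order cost exactly when
$$2\,\mathbb E H_a(T)\ge\frac{1-\sqrt\vartheta}{1+\sqrt\vartheta}.$$

3. **All parameters.** With no restriction on $d$, $k$, or $\tau$, it suffices to have $n=O\big(\ln(d/\eta)\,[\tau^{-2}+\sqrt k/(\varepsilon\tau)]\big)$ (Corollary 3.11). The $\tau^{-2}$ term is absent from the statement in [DGJ23]. It is implicit in the last display of their proof, and Lemma 4.1 shows that it cannot be dropped.

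### 1.2 Related Work

Private support recovery was studied by Kifer, Smith, and Thakurta [KST12] and Thakurta and Smith [TS13]. For bounded data, Roy, Wang, and Tewari [RWT24] analyze an exponential mechanism whose sample bound has order $\max\{1,k/\varepsilon\}\ln(d)/\beta_{\min}^2$. Prastakos, Behdin, and Mazumder [PBM25] give variants based on integer programming.

The closest work is that of Gu and Cai [GC26]. They prove minimax lower bounds across approximate and effectively pure privacy. An exponential-time construction matches these up to constant factors for independent Gaussian design, known $k$, and bounded coefficients. The optimal order in that model is thus theirs. For pure privacy, we obtain the exact constant, the crossover between the private and non-private regimes, and a strong converse. We also allow unknown $k$, unknown and unbounded scales, copies, and arbitrarily dependent uninformative features. Efficient pure DP algorithms for the related problem of sparse mean estimation appear in [GH22, CSS26].

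Several of our ingredients have precedents. The first term of (1) is the regression analogue of the non-private threshold of Butucea, Ndaoud, Stepanova, and Tsybakov [BNST18]. Clipped likelihood ratios and logistic release probabilities appear in the private tests of Canonne et al. [CKMSU19]. The combination of KL divergence and $\varepsilon$ times total variation in our lower bound also governs private bandits [AWH+25] and tests between two hypotheses [JGB+26].

Scoring an answer by the distance to a database that produces it is the inverse sensitivity method [AD20], also used in [HKMN23, AUZ23]. That method and the extension theorem of [BCSZ18] give up a factor of two in $\varepsilon$. To avoid this loss we prove a list-decoding bound, using Plotkin's averaging argument from coding theory and the spread set families of the sunflower literature [ALWZ21].

## 2 Preliminaries

A database is a finite multiset of points $(x,y)\in\mathbb R^d\times\mathbb R$. We write $\operatorname{dist}(D,D')$ for the number of additions and removals needed to turn $D$ into $D'$.

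**Definition 2.1** ([DMNS06]). A mechanism $\mathcal M$ is *$\varepsilon$-DP* if $\mathbb P[\mathcal M(D)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in E]$ for every event $E$ whenever $\operatorname{dist}(D,D')=1$.

Next we state the model. The law of the uninformative features is left implicit in [DGJ23]. We require only that they be jointly independent of the informative features and the noise.

**Definition 2.2.** A distribution $P$ of $(X,Y)$ belongs to $\mathcal P(k,\rho)$ if there are disjoint nonempty sets $I_1,\dots,I_k\subset[d]$ of *informative* features with the following properties. Write $S(P)=\{\min I_1,\dots,\min I_k\}$.

1. Features in the same $I_i$ are almost surely equal. We call them *copies*.
2. The features $X_j\sim N(\mu_j,\sigma_j^2)$, $j\in S(P)$, are independent, with $\sigma_j>0$. The label is $Y=\sum_{j\in S(P)}\beta_jX_j+\xi$ for independent noise $\xi\sim N(0,\sigma_e^2)$.
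3. Each informative feature has $|\operatorname{corr}(X_j,Y)|\ge\rho>0$.
4. The vector of remaining, *uninformative* features is independent of $(X_{S(P)},\xi)$ and otherwise arbitrary.

A Gaussian pair with correlation $\rho$ has Kendall correlation $\frac2\pi\arcsin\rho$. Item 3 therefore says that all informative Kendall correlations have magnitude at least $\tau$.

We write $Ph$ for the expectation of $h$ under $P$, $\|h\|_P=(Ph^2)^{1/2}$, and $\hat P$ for an empirical distribution. The next lemma records the classical formulas of Mehler and Sheppard.

**Lemma 2.3.** *Let $(G,V)$ be standard bivariate Gaussian with correlation $R$. Then $\mathbb E\operatorname{sign}(GV)=\frac2\pi\arcsin R$. If $|R|\le1/2$, the density of $(G,V)$ with respect to the independent pair is $1+Rgv+e(g,v)$, where $e$ has $L^2$ norm at most $2R^2$ under the independent pair.*

Let $\operatorname{clip}(t)$ be the point of $[-\varepsilon,\varepsilon]$ nearest to $t$. The function $H_\varepsilon$ is convex with derivative $\operatorname{clip}$, and

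$$H_\varepsilon(t)=t\operatorname{clip}(t)-\tfrac12\operatorname{clip}(t)^2=\tfrac12\operatorname{clip}(t)^2+\varepsilon|t-\operatorname{clip}(t)|.\tag{2}$$

**Lemma 2.4.** *$J$ is continuous and strictly increasing, and $J(R)/R^2$ is nonincreasing. With $\omega=\min\{\varepsilon,R\}$,*

$$\omega R/20\le J(R)\le\omega R.$$

*Moreover, $J(R)/R^2\to1/2$ as $\varepsilon/R\to\infty$, and $J(R)/(\varepsilon R)\to2/\pi$ as $\varepsilon/R\to0$.*

*Proof.* We have $J(R)/R^2=\mathbb EH_{\varepsilon/R}(T)$, $\mathbb ET^2=1$, and $\mathbb E|T|=2/\pi$. With the definition of $H_\varepsilon$ and dominated convergence, these give every claim except the lower bound. That bound follows from $H_\varepsilon(R)\ge\omega R/2$ and $\mathbb P[|T|\ge1]\ge\mathbb P[|G|\ge1]^2>1/10$. ∎

Finally, we use two standard facts about $n$ i.i.d. samples.

**Lemma 2.5** ([B02]; [V18, Chapter 8]). *Let $\mathcal H$ be a countable class of functions into $[-1,1]$, and let $F=\sup_{h\in\mathcal H}|\hat Ph-Ph|$.*

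1. *If $\|h\|_P\le v$ on $\mathcal H$, then for $u\ge0$, with probability at least $1-e^{-u}$, we have $F\le2\,\mathbb EF+v\sqrt{2u/n}+3u/n$.*
2. *If $\mathcal H$ is a class of indicators with VC dimension $V$, then $\mathbb EF=O(\sqrt{V/n})$.*

## 3 Feature Selection Algorithm

Our mechanism scores a feature set by the distance from the input to a database that is typical for that set. Section 3.1 defines typical databases, and Section 3.2 shows that few sets can score well on any one input. Sections 3.3 and 3.4 give the mechanism and its guarantees.

We fix constants in the following order.

1. Let $\zeta=\gamma/1000$.
2. Let $\kappa$ be an odd step function with finitely many steps such that $\mathbb E(\kappa(T)-T)^2\le\zeta^2$. Let $B=\max\{1,\|\kappa\|_\infty\}$. Choose $L\ge4$ so that $\kappa(t)$ is determined by $L$ inequalities of the form $t\ge t_i$ or $t\le t_i$.
3. Choose a sufficiently large integer $m$, then a sufficiently small $\alpha>0$, then a sufficiently small $c>0$.

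We assume $d\ge1/c$. Constants in $O(\cdot)$ may depend on $\gamma$ and $\kappa$, but not on $m$, $\alpha$, or $c$. The notation $o(1)$ refers to $c\to0$ with the earlier constants fixed, uniformly in all other parameters and all databases.

### 3.1 Typical Databases

A *test on* a nonempty set $W\subset[d]$ is any $[-1,1]$-valued function of $Lm$ indicators $\mathbb 1[q(x,y)\ge0]$, where each $q$ lies in the span of $\{1,y,x_j,yx_j:j\in W\}$. Shifting or rescaling the data does not change this class, which is why no data bounds will be needed. For a database $D$ of size $n$, define

$$Z_W(D,P)=\sup_{h\text{ a test on }W}\frac{\sqrt n\,|\hat Ph-Ph|}{\|h\|_P+1/m}.$$

For $k\le d^{1-\gamma}$, let $\rho_k(n)$ be the unique solution of $n=(1+\gamma)n^*(k,\rho)$. It decreases in $n$.

**Definition 3.1.** Suppose that $k\le d^{1-\gamma}$, $k\rho_k(n)^2\le c$, and $P\in\mathcal P(k,\rho_k(n))$. A database $D$ of size $n$ is *typical for $P$* if:

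1. For each informative $j$, each $j'\ne j$, and each record of $D$, we have $x_j=x_{j'}$ exactly when $j'$ is a copy of $j$.
2. For each $1\le s\le\min\{d,\,mcn/\ln d\}$, the average of $\exp(Z_W(D,P)^2/2)$ over $s$-subsets $W$ of $[d]$ is at most $d^{\alpha s}$. For $s\le k$, the same holds for the average over $s$-subsets of $S(P)$.

In particular, for $|W|=s$ in this range,

$$\tfrac12Z_W^2\le(1+\alpha)s\ln d,\qquad\text{and}\qquad\tfrac12Z_W^2\le\ln\tbinom ks+\alpha s\ln d\ \text{ if }W\subset S(P).\tag{3}$$

Write $\Lambda=\ln(d/k)\ge\gamma\ln d$. If $\rho=\rho_k(n)$, $s\in[k]$, and $R=\rho\sqrt s$, then (1) and Lemma 2.4 give

$$nR^2\ge2s\ln d,\qquad nJ(R)\ge(1+\gamma)s\Lambda,\qquad\varepsilon nR\ge\gamma\sqrt{sk}\,\ln d.\tag{4}$$

We will compare several typical databases using the following notation.

**Definition 3.2.** Let $D_1,\dots,D_\ell$ be typical for $P_1,\dots,P_\ell$, with sizes $n_a$ and empirical distributions $\hat P_a$. Set $k=|S(P_1)|$, $n=\max_an_a$, and $\rho=\rho_k(n)$. For $s\in[k]$, set $R=\rho\sqrt s$. The databases are *$s$-close* if their pairwise distances are at most $4nR/\gamma$.

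Since $\rho\le\rho_k(n_1)$, we have $R\le\rho\sqrt k\le\sqrt c$. Close databases therefore have $n_a=(1-o(1))n$. Also $n\ge2k\ln(d)/c$, so (3) applies to each of them for all $|W|\le mk$.

Let $v_a(y)$ be the increasing affine function that standardizes the label under $P_a$. Let $Q_a$ be the product of the feature and label marginals of $P_a$.

**Lemma 3.3.** *Let the databases be $s$-close, and set $\delta=12R/\gamma$. For all $a,b$:*

1. *$|P_ah-P_bh|\le\delta$ for tests on at most $s$ features, and $|P_ah-P_bh|=o(1)$ for tests on at most $ms$ features. The two label densities have $L^1$ distance at most $\delta$.*
2. *Every feature in $S(P_a)\setminus S(P_b)$ is uninformative under $P_b$.*
3. *Suppose that $|S(P_a)|=k$, $U_a\subset S(P_a)\setminus S(P_b)$, and $1\le|U_a|\le s$. With the parameters of $P_a$, define*
$$g_a(x)=|U_a|^{-1/2}\sum_{j\in U_a}\operatorname{sign}(\beta_j)\frac{x_j-\mu_j}{\sigma_j}.$$
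*Its correlation $R_a$ with $Y$ under $P_a$ satisfies $\rho\sqrt{|U_a|}\le R_a\le4\delta$. For every bounded function $h$ of $g_a$, the label, and the uninformative features of $P_a$,*
$$P_ah=Q_ah+R_a\,Q_a[h\,g_av_a]+O(R^2\|h\|_\infty).\tag{5}$$

*Proof.* For item 1, any $h$ with $|h|\le1$ satisfies

$$|\hat P_ah-\hat P_bh|\le2\operatorname{dist}(D_a,D_b)/n_a,\tag{6}$$

which is at most $9R/\gamma$. By (3) and (4), a test on $W$ has $|\hat P_ah-P_ah|\le3\rho\sqrt{|W|}$, and likewise for $b$. Adding these bounds proves the claims about tests. The label densities are Gaussian and, unless equal, cross at most twice. The sign of their difference is thus a test, which gives the $L^1$ bound.

For item 2, $D_a$ and $D_b$ share a record. If $j\in S(P_a)$ is informative under $P_b$, this record shows that $j$ has the same copies under both distributions. It is the smallest index among them, so $j\in S(P_b)$.

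For item 3, the lower bound on $R_a$ holds because the features in $U_a$ are independent and $\rho\le\rho_k(n_a)$. Under $P_b$, item 2 makes $g_a$ independent of the label. Hence

$$|P_b\operatorname{sign}(g_av_a)|\le|P_b\operatorname{sign}(v_a)|\le\delta.$$

Item 1 and Lemma 2.3 give $\frac2\pi\arcsin R_a\le2\delta$, so $R_a\le4\delta$. Finally, $(g_a,v_a)$ is independent of the uninformative features under $P_a$, so Lemma 2.3 gives (5). ∎

Our first application separates databases with different answers. Its constant is crude, but it holds all the way down to the non-private threshold. Set $\lambda=\gamma^2/(24B)$.

**Lemma 3.4.** *Let $D_1,D_2$ be typical for $P_1,P_2$, with $k=|S(P_1)|$ and $s=|S(P_1)\setminus S(P_2)|\ge1$. Then*

$$\varepsilon\operatorname{dist}(D_1,D_2)\ge2\lambda\sqrt{sk}\,\ln d.$$

*Proof.* By (4), it suffices to show that $\operatorname{dist}(D_1,D_2)\ge\gamma nR/(12B)$. We may therefore assume the databases are $s$-close. Take $U_1=S(P_1)\setminus S(P_2)$ and $h=\kappa(g_1v_1)$. Since $\mathbb E[\kappa(T)T]\ge1-\zeta$, equation (5) gives $P_1h\ge(1-2\zeta)R$.

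The function $t\mapsto P_2\kappa(tg_1)$ is odd. It is bounded by $B\delta$, since $P_1\kappa(tg_1)=0$. Under $P_2$, the variable $v_1$ is independent of $g_1$, and its density is within $L^1$ distance $\delta$ of the standard Gaussian density. Thus $|P_2h|\le B\delta^2=o(R)$.

Applying (5) and Lemma 3.3(1) to $h^2$ shows that $\|h\|_{P_1}$ and $\|h\|_{P_2}$ are at most $1+\zeta+o(1)$. Now apply (3) to the test $h/B$, using $B/m\le\zeta$:

$$\begin{aligned}|\hat P_1h-P_1h|+|\hat P_2h-P_2h|&\le(1+3\zeta)\sqrt{2s/n}\,\Big(\sqrt{\ln k}+\sqrt{\ln d}+2\sqrt{\alpha\ln d}\Big)\\&\le\frac{(1+4\zeta)R}{\sqrt{1+\gamma}}.\end{aligned}$$

The second inequality uses the first term of (1). As $(1+\gamma)^{-1/2}\le1-\gamma/3$, we obtain $\hat P_1h-\hat P_2h\ge\gamma R/4$. By (6), the left side is at most $3B\operatorname{dist}(D_1,D_2)/n$. ∎

### 3.2 Counting Nearby Answers

The next lemma supplies the exact constant. Suppose $m$ typical databases with different answers surround an arbitrary database $D$. We build one statistic for each, such that the statistics sum to zero at every data point. Their total on $D$ then vanishes, however $D$ was chosen. Each statistic is large on its own typical database, so these databases must be far from $D$ on average.

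**Lemma 3.5.** *Let $D_1,\dots,D_m$ be $s$-close and within distance $r$ of a database $D$, with $|S(P_a)|=k$ for all $a$. Let $U_a=S(P_a)\setminus\bigcup_{b\ne a}S(P_b)$. Suppose that $(1-1/m)s\le|U_a|\le s$ and $Z_{U_b}(D_a,P_a)^2\le2u$ for all $a\ne b$. Then*

$$(1+\zeta)\varepsilon r\ge(1+\gamma/2)s\Lambda-u-\frac{2\alpha k\ln d}{\zeta}.$$

*Proof.* Let $\omega=\min\{\varepsilon,R\}$, $\psi(t)=\operatorname{clip}(R\kappa(t))$, and $\sigma^2=\mathbb E\psi(T)^2$. Then $\psi$ is odd, $|\psi|\le\min\{\varepsilon,B\omega\}$, and $\sigma\le2\omega$. By (2), convexity, and Cauchy–Schwarz,

$$\begin{aligned}R\,\mathbb E[\psi(T)T]-\sigma^2/2&=\mathbb EH_\varepsilon(R\kappa(T))+R\,\mathbb E[\psi(T)(T-\kappa(T))]\\&\ge J(R)-3\zeta\omega R>0.\end{aligned}\tag{7}$$

With $g_a$ as in Lemma 3.3, define

$$f_a=\psi(g_av_1),\qquad\bar f=\frac1m\sum_bf_b,\qquad\chi=\mathbb 1\big[|\bar f|\le\zeta\omega\big],\qquad h_a=\chi\cdot(f_a-\bar f).$$

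At every point, $\sum_ah_a=0$ and $|h_a|\le(1+\zeta)\varepsilon$. Therefore

$$\sum_an_a\hat P_ah_a=\sum_a\Big(\sum_{z\in D_a}h_a(z)-\sum_{z\in D}h_a(z)\Big)\le m(1+\zeta)\varepsilon r.\tag{8}$$

We lower bound each term on the left in three steps.

**1. Truncation is rare.** Fix $t\in\mathbb R$ and consider a product $\prod_{i=1}^4\psi(tg_{b_i})$ in which some index $b$ occurs exactly once. Under $P_b$, the variable $g_b$ is symmetric, and by Lemma 3.3(2) it is independent of the other factors. The product thus has mean zero under $P_b$. By Lemma 3.3(1), it has mean $o(\omega^4)$ under $P_a$.

At most $3m^2$ index sequences have no such $b$. Hence, uniformly in $t$,

$$Q_a[\bar f^4\mid v_1=t]=O(\omega^4/m^2),\qquad Q_a[\chi=0\mid v_1=t]=O(1/m^2).$$

Since $h_a-f_a=-\chi\bar f-(1-\chi)f_a$, this implies

$$Q_a[(h_a-f_a)^2\mid v_1=t]=O(\omega^2/m).\tag{9}$$

By (5), we also have $P_a[\chi=0]=O(1/m^2)+o(1)=O(1/m^2)$.

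**2. The population mean is large.** The function $t\mapsto Q_a[h_a\mid v_1=t]$ is odd. It is $O(\omega/\sqrt m)$ by (9), because $Q_a[f_a\mid v_1=t]=0$. The density of $v_1$ is within $L^1$ distance $\delta$ of a symmetric density, so $Q_ah_a=O(\omega R/\sqrt m)$.

The same $L^1$ bound implies $v_1=(1+o(1))v_a+o(1)$ as affine functions. Since $\kappa$ has finitely many jumps and $T$ has no atoms,

$$Q_a[f_a\ne\psi(g_av_a)]=o(1).\tag{10}$$

Equations (9) and (10) give

$$Q_a[h_ag_av_a]=\mathbb E[\psi(T)T]+O(\omega/\sqrt m)+o(\omega).$$

Substitute into (5) and use $R\sqrt{1-1/m}\le R_a=O(R)$ and $n_a=(1-o(1))n$. For large $m$,

$$n_aP_ah_a\ge nR\,\mathbb E[\psi(T)T]-2\zeta n\omega R.\tag{11}$$

**3. The sampling error is small.** Decompose

$$h_a=\Big(1-\frac1m\Big)f_a-\frac1m\sum_{b\ne a}f_b-e_a,\qquad e_a=(1-\chi)(f_a-\bar f).$$

The function $e_a/(2B\omega)$ is a test on at most $ms$ features. Its $P_a$-norm is $O(1/m)$ by Step 1. By (3) and (4),

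$$n_a|\hat P_ae_a-P_ae_a|=O\Big(\frac\omega m\sqrt{nms\ln d}\Big)=O\Big(\frac{n\omega R}{\sqrt m}\Big)\le\zeta n\omega R.$$

For every $b$, Lemma 3.3(1), (5), and (10) give $P_af_b^2=P_bf_b^2+o(\omega^2)=\sigma^2+o(\omega^2)$. Since $f_b/(B\omega)$ is a test on $U_b$,

$$n_a|\hat P_af_b-P_af_b|\le\sqrt n\,(\sigma+\zeta\omega)\,Z_{U_b}(D_a,P_a).$$

For $b\ne a$, the AM–GM inequality bounds the right side by

$$n(\sigma+\zeta\omega)^2/2+u\le n\sigma^2/2+3\zeta n\omega R+u.$$

For $b=a$, (3) gives $Z_{U_a}^2/2\le u':=2\alpha k\ln d$. The right side is then at most $3\omega\sqrt{2nu'}\le5\zeta n\omega R+u'/\zeta$.

Combining these bounds with (7), (11), and Lemma 2.4,

$$n_a\hat P_ah_a\ge nJ(R)-14\zeta n\omega R-u-u'/\zeta\ge(1-280\zeta)nJ(R)-u-u'/\zeta.$$

By (4) and the choice of $\zeta$, we have $(1-280\zeta)nJ(R)\ge(1+\gamma/2)s\Lambda$. The claim follows from (8). ∎

A *candidate* is a nonempty set $S\subset[d]$ with $|S|\le d^{1-\gamma}$. Its score is

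$$\Delta_S(D)=\min\{\operatorname{dist}(D,D'):D'\text{ is typical for some }P\text{ with }S(P)=S\},$$

with $\min\emptyset=\infty$. We now count the candidates with small scores.

**Lemma 3.6.** *For every database $D$, every $k$, and every $r\ge0$, the number $N$ of candidates of size $k$ with $\Delta_S(D)\le r$ satisfies*

$$N\le\exp\big((1-\gamma/4)\varepsilon r+\sqrt\alpha\,k\ln d\big).$$

*Proof.* Assume $N\ge1$. For each counted set, fix a typical database within distance $r$ of $D$ and its associated distribution.

Let $C$ be an inclusion-maximal set contained in at least $Nm^{-4|C|}$ counted sets. Let $\mathcal F$ be the family of counted sets containing $C$, and write $N'=|\mathcal F|$ and $s=k-|C|$. Then $\ln N\le\ln N'+4k\ln m$, so it suffices to prove

$$\ln N'\le(1-\gamma/4)\varepsilon r+O(\alpha k\ln d).\tag{12}$$

If $\varepsilon r\ge2s\ln d$, this follows from $N'\le d^s$. Assume instead that $\varepsilon r<2s\ln d$, so $s\ge1$.

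Draw $S_1,\dots,S_m$ independently and uniformly from $\mathcal F$, with associated pairs $(D_a,P_a)$. Their pairwise distances are at most $2r$, so they are $s$-close by (4). Put $V_a=S_a\setminus C$ and define $U_a\subset V_a$ as in Lemma 3.5.

By maximality, each feature outside $C$ lies in less than an $m^{-4}$ fraction of $\mathcal F$. Thus $\mathbb E|V_a\setminus U_a|\le s/m^3$. By Markov's inequality and a union bound, $|U_a|\ge(1-1/m)s$ for all $a$, except with probability $1/m$.

For $b\ne a$, conditional on $S_a$, the set $V_b$ is uniform over $N'$ distinct $s$-sets. Typicality gives

$$\mathbb E\exp\big(Z_{V_b}(D_a,P_a)^2/2\big)\le\tbinom ds d^{\alpha s}/N'.$$

Let $u=\ln\big(m^3\binom dsd^{\alpha s}/N'\big)$. Except with probability $1/m$, all $a\ne b$ satisfy $Z_{U_b}(D_a,P_a)^2\le Z_{V_b}(D_a,P_a)^2\le2u$.

Some draw therefore meets the hypotheses of Lemma 3.5. Using $\ln N'\le\ln\binom ds\le s\Lambda+k$, we get

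$$(1+\zeta)\varepsilon r\ge\tfrac\gamma2s\Lambda+\ln N'-O(\alpha k\ln d)\ge(1+\gamma/2)\ln N'-O(\alpha k\ln d).$$

Since $(1+\zeta)/(1+\gamma/2)\le1-\gamma/4$, this proves (12). ∎

Together, Lemmas 3.4 and 3.6 show that at most one candidate has substantial weight.

**Lemma 3.7.** *For every database $D$, if $S_0$ minimizes $\Delta_S(D)$, then*

$$\sum_{S\ne S_0}e^{-\varepsilon\Delta_S(D)}\le d^{-\alpha}.$$

*Proof.* For $S\ne S_0$, let $k=|S|$ and $s=\max\{|S\setminus S_0|,|S_0\setminus S|\}$. Apply Lemma 3.4 with the larger of the two sets first. By the triangle inequality,

$$\varepsilon\Delta_S\ge\varepsilon(\Delta_S+\Delta_{S_0})/2\ge\lambda\sqrt{sk}\,\ln d.$$

If $s\le(\lambda/4)^2k$, then $\varepsilon\Delta_S\ge4s\ln d$. At most $(d+1)^{2s}$ sets have a given $s$, so these sets contribute at most $1/d$ in total.

Every remaining set has $\varepsilon\Delta_S\ge(\lambda^2/4)k\ln d$. Group those of size $k$ by $j=\lfloor\varepsilon\Delta_S\rfloor$. By Lemma 3.6, they contribute at most

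$$\sum_{j\ge(\lambda^2/4)k\ln d-1}e^{1-\gamma j/4}\,d^{\sqrt\alpha k}=O\big(d^{-\sqrt\alpha k}\big),$$

provided that $\sqrt\alpha\le\gamma\lambda^2/32$. Summing over $k$ bounds the total by $1/d+O(d^{-\sqrt\alpha})\le d^{-\alpha}$. ∎

### 3.3 $\mathsf{DPTypical}$

Lemma 3.7 lets us assign probabilities to candidates without normalizing them. The leftover probability goes to a failure symbol $\bot$.

> **Algorithm 1.** $\mathsf{DPTypical}(D,\varepsilon,\gamma)$
>
> 1. Set $\theta=d^{-\alpha/4}$.
> 2. For each candidate $S$, set $p_S=1/\big(1+\theta e^{\varepsilon\Delta_S(D)}\big)$.
> 3. Return $S$ with probability $p_S$, and $\bot$ with probability $1-\sum_Sp_S$.

The sublevel sets of $\Delta_S$ are projections of Borel sets, so these probabilities are universally measurable functions of $D$.

**Theorem 3.8.** *$\mathsf{DPTypical}$ is well defined and $\varepsilon$-DP.*

*Proof.* We have $1-p_{S_0}\ge\theta/2$. Lemma 3.7 gives $\sum_{S\ne S_0}p_S\le d^{-\alpha}/\theta=\theta^3$. Since $\theta\le1/8$,

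$$\sum_Sp_S(2-p_S)\le1-\theta^2/4+2\theta^3\le1.\tag{13}$$

In particular $\sum_Sp_S\le1$, so the mechanism is well defined.

Let $p'_S$ be the probabilities on a neighboring database. Each score changes by at most 1, so $p'_S\le e^\varepsilon p_S$ and

$$p'_S\ge\frac{p_S}{1+(e^\varepsilon-1)(1-p_S)}\ge p_S-(e^\varepsilon-1)p_S(1-p_S).$$

Thus $e^\varepsilon p_S-p'_S\le(e^\varepsilon-1)p_S(2-p_S)$. Summing and applying (13) yields

$$1-\sum_Sp'_S\le e^\varepsilon\Big(1-\sum_Sp_S\Big),$$

which is the required inequality for $\bot$. ∎

### 3.4 Utility Guarantee

It remains to check that a random sample is typical.

**Lemma 3.9.** *For $n$ and $P$ as in Definition 3.1, a sample $D\sim P^n$ is typical for $P$ with probability at least $1-d^{-\alpha/4}$.*

*Proof.* The condition on copies holds almost surely, since an informative feature is continuous and independent of every feature that is not its copy.

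Fix $W$ of size $s\le mcn/\ln d$. This range includes all $s\le k$. Every test is a pointwise limit of tests with rational parameters, so we may restrict to that countable class. A test is constant on each of at most $2^{Lm}$ cells, and each cell is an intersection of $Lm$ halfspaces in dimension $2s+2$. By Lemma 2.5(2),

$$\mathbb E\sup_h|\hat Ph-Ph|\le C\sqrt{s/n},$$

where $C$ depends only on $Lm$.

Apply Lemma 2.5(1) to the classes $\{h:\|h\|_P\le i/(2m)\}$ for $i\in[2m]$. With probability at least $1-2me^{-u}$, every test on $W$ satisfies

$$\sqrt n\,|\hat Ph-Ph|\le2C\sqrt s+\Big(\|h\|_P+\frac1{2m}\Big)\sqrt{2u}+\frac{3u}{\sqrt n}.$$

For $0\le u\le3s\ln d$ we have $u/n\le3mc$, so the last term is at most $\sqrt{2u}/(2m)$. On this event $Z_W\le\sqrt{2u}+2Cm\sqrt s$. As $d$ is large, the variable $E_W=Z_W^2/2-(\alpha/4)s\ln d$ therefore satisfies

$$\mathbb P[E_W>u]\le2me^{-u}\qquad\text{for }0\le u\le3s\ln d.$$

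This has two consequences. First, every $s$-set has $E_W\le3s\ln d$, except with probability $2md^{-2s}$. Second,

$$\mathbb E\exp(\min\{E_W,3s\ln d\})\le1+6ms\ln d\le d^{\alpha s/4}.$$

By Markov's inequality, the average of these truncated exponentials over any fixed family of $s$-sets exceeds $d^{3\alpha s/4}$ with probability at most $d^{-\alpha s/2}$. Applying this to the two families in Definition 3.1, the total failure probability is at most

$$\sum_{s\ge1}\big(2md^{-2s}+2d^{-\alpha s/2}\big)\le d^{-\alpha/4}.\qquad∎$$

The following theorem, with Theorem 3.8, proves part 1 of Theorem 1.1.

**Theorem 3.10.** *Let $k\le d^{1-\gamma}$, $k\rho^2\le c$, and $P\in\mathcal P(k,\rho)$. Given $n\ge(1+\gamma)n^*(k,\rho)$ samples, $\mathsf{DPTypical}$ returns $S(P)$ with probability at least $1-d^{-c}$.*

*Proof.* We have $\rho_k(n)\le\rho$, so Lemma 3.9 applies. A typical sample has $\Delta_{S(P)}=0$ and hence $p_{S(P)}\ge1-\theta$. The failure probability is at most $2d^{-\alpha/4}\le d^{-c}$. ∎

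Giving up the leading constant removes all restrictions on the parameters.

**Corollary 3.11.** *There is an absolute constant $C$ and an $\varepsilon$-DP mechanism, with inputs $D$, $\varepsilon$, and $\eta\in(0,1/2]$, that has the following guarantee. For all $d,k,\tau$ and $P\in\mathcal P(k,\sin(\pi\tau/2))$, it returns $S(P)$ with probability at least $1-\eta$ whenever*

$$n\ge C\ln(d/\eta)\left(\frac1{\tau^2}+\frac{\sqrt k}{\varepsilon\tau}\right).$$

*Proof.* Take $\gamma=1/2$ and append zero features until the dimension is $\lceil\max\{d^2,1/c,\eta^{-1/c}\}\rceil$. Independence of the informative features implies $k\rho^2\le1$. Theorem 3.10 therefore applies with $\sqrt c\,\rho$ in place of $\rho$. The bound follows from Lemma 2.4 and $\rho\ge\tau$. ∎

## 4 Lower Bound

This section proves part 2 of Theorem 1.1, with one lemma for each term of (1). Set $R=\rho\sqrt k\le\sqrt c$. For a $k$-set $S$, let $P_S\in\mathcal P(k,\rho)$ be given by

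$$X\sim N(0,I_d),\qquad Y=\rho\sum_{j\in S}X_j+\xi,\qquad\xi\sim N(0,1-R^2).$$

Throughout, $S$ is uniformly random. Write $n_{\rm stat}$ and $n_{\rm priv}$ for the first and second terms of (1).

**Lemma 4.1.** *If $n\le(1-\gamma/2)n_{\rm stat}$, every mechanism, private or not, returns $S$ with probability $o(1)$.*

*Proof.* Without a privacy constraint, extra samples can be ignored. We may thus take $n=\lfloor(1-\gamma/2)n_{\rm stat}\rfloor$, so that $n/\ln d\to\infty$. The Bayes optimal rule minimizes $\|\mathbf y-\rho\sum_{j\in S'}\mathbf x_j\|^2$ over $k$-sets $S'$, where $\mathbf x_j$ is the $j$th data column.

Let $\mathbf e$ be the noise vector. Conditional on $\mathbf e$, the variables $z_j=\langle\mathbf x_j,\mathbf e\rangle/\|\mathbf e\|$ are i.i.d. standard Gaussians, independent of the components of the columns orthogonal to $\mathbf e$. Let $j$ minimize $z_j$ over $S$, and let $l$ maximize $z_l$ outside $S$. With probability $1-o(1)$,

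$$A:=z_l-z_j=(1+o(1))\big(\sqrt{2\ln d}+\sqrt{2\ln k}\big),$$

$$\|\mathbf e\|^2=(1+o(1))n,\qquad\|\mathbf x_l-\mathbf x_j\|^2=(2+o(1))n.$$

Exchanging $j$ for $l$ changes the objective by $\rho^2\|\mathbf x_l-\mathbf x_j\|^2-2\rho\|\mathbf e\|A$. This is negative because $\rho\sqrt n\le(\sqrt{1-\gamma/2}+o(1))A$. The optimal rule then fails to return $S$. ∎

For the privacy term, we move from $P_S$ to a null distribution in two stages. Privacy pays for the large values of the likelihood ratio, and a change of measure pays for the rest.

**Lemma 4.2.** *Fix $K\ge1$. If $\varepsilon\le KR$ and $n\le(1-\gamma)n_{\rm priv}$, every $\varepsilon$-DP mechanism returns $S$ with probability $o(1)$.*

*Proof.* Let $P_0=N(0,I_{d+1})$, $T_S=k^{-1/2}y\sum_{j\in S}x_j$, and $\phi=\operatorname{clip}(RT_S)$. Under $P_0$, the variable $T_S$ is distributed as $T$. Since $P_0\phi=0$ and $|\phi|\le\varepsilon=o(1)$, there is a distribution $\tilde P_S$ with density $1+\phi$ relative to $P_0$. Lemma 2.3 gives

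$$\|P_S-\tilde P_S\|_1\le P_0|RT_S-\phi|+2R^2.$$

Couple $D=(z_i)\sim P_S^n$ and $D'=(z'_i)\sim\tilde P_S^n$ independently across records, with $\mathbb P[z_i\ne z_i']=\frac12\|P_S-\tilde P_S\|_1$. Define

$$\Xi=\sum_{i=1}^n\Big(\ln(1+\phi(z'_i))+2\varepsilon\,\mathbb 1[z_i\ne z'_i]\Big).$$

By (2), each summand has mean at most

$$(1+o(1))\tfrac12P_0\phi^2+\varepsilon P_0|RT_S-\phi|+2\varepsilon R^2=(1+o(1))J(R).$$

Here $\varepsilon R^2\le20KR\,J(R)=o(J(R))$ by Lemma 2.4. The second moment of each summand is $O(P_0\phi^2+\varepsilon^2\|P_S-\tilde P_S\|_1)=O(J(R))$. Set $t=(1-\gamma/2)k\Lambda$. Since $nJ(R)\le(1-\gamma)k\Lambda$ and $\Lambda\to\infty$, Chebyshev's inequality gives $\mathbb P[\Xi>t]=o(1)$.

Let $\pi_S(D)$ be the probability that the mechanism returns $S$ on input $D$. Replacing a record takes one removal and one addition. On the event $\Xi\le t$, privacy therefore implies

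$$\pi_S(D)\le e^t\,\pi_S(D')\prod_i(1+\phi(z_i'))^{-1}.$$

Taking expectations gives $\mathbb E_{P_S^n}\pi_S\le o(1)+e^t\,\mathbb E_{P_0^n}\pi_S$. Finally, average over $S$. As $\sum_S\pi_S\le1$ and $\binom dk\ge e^{k\Lambda}$, the success probability is at most $o(1)+e^{-\gamma k\Lambda/2}=o(1)$. ∎

*Proof of Theorem 1.1, part 2.* If $n_{\rm priv}\le(1+\gamma/2)n_{\rm stat}$, then $n\le(1-\gamma/2)n_{\rm stat}$ and Lemma 4.1 applies. Otherwise $n^*=n_{\rm priv}$ and $J(R)/R^2<1/(2+\gamma)$. By Lemma 2.4, this forces $\varepsilon\le KR$ for some $K$ depending only on $\gamma$, so Lemma 4.2 applies. In both cases the average success probability is at most $\gamma$ once $c$ is small, and so the same holds for some $S$. ∎

The lower bound uses only that replacing a record changes output probabilities by a factor of at most $e^{2\varepsilon}$. Theorem 1.1 therefore also gives the threshold for replacement privacy, after substituting $\varepsilon/2$ for $\varepsilon$ in (1).

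## 5 Conclusion

Our result has two limitations. First, $\mathsf{DPKendall}$ runs in time $O(dkn\log n)$, while we give no efficient way to evaluate the scores of $\mathsf{DPTypical}$. Second, the exact constant requires small $k\tau^2$ and $k\le d^{1-\gamma}$. The class $\mathcal P(k,\rho)$ still allows some features to be strong, but when all $k$ correlations have order $1/\sqrt k$ we prove only Corollary 3.11. The constant in that regime remains open.

Within these limits, (1) is the exact first-order sample complexity of pure private feature selection. The lower bound uses a known isotropic design with known sparsity. Redundant features, dependence among uninformative features, unknown scales, and unknown $k$ thus add nothing to the leading term.
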